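# Deep Online Convex Optimization without Path-Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balduzzi's local-to-global theorem says that a rectifier convnet trained by backpropagation and no-regret updates approaches a coarse correlated equilibrium, with error given by the gated regret of its units. We prove this for all the architectures and convex losses in the original statement, using one matrix identity and one subgradient inequality. The proof needs no path-sums, no Taylor approximation and no derivative of the network. The theorem also ends with a claim of convergence to critical points. That claim is false as stated: we give a two-unit counterexample. We then prove two corrected forms of it. If the empirical distribution concentrates at a point, that point is critical. After a known type of change to the training protocol, gated regret controls the rate of convergence to approximate critical points.

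## 1 Introduction

The update rules used to train convolutional networks were designed for convex problems. Rectifiers and max-pooling make the training loss nonconvex and fill it with kinks, so it is not obvious what those rules still guarantee. Balduzzi [1] proposed to treat each unit as a player who is charged only on the rounds when it is active. His Theorem 1 turns the resulting *gated regret* into a guarantee for the network.

This paper gives a short proof of that guarantee and determines which part of the original statement has to be corrected.

### 1.1 Three Questions about Regret in Rectifier Networks

Theorem 1 of [1] addresses three questions.

**Q1. Equilibrium.** Does gated regret bound the amount by which the empirical distribution of play fails to be a coarse correlated equilibrium? It does, because the two quantities are equal by definition.

**Q2. Vanishing regret.** Does a no-regret algorithm that is fed backpropagated gradients have small gated regret? It does. This is the only place where the structure of the network matters.

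**Q3. Critical points.** Does training then converge to a critical point? The last sentence of the theorem says so, and its proof specifies that the limit is a point mass at a critical point. In general the answer is no.

### 1.2 Outline

#### 1.2.1 Freezing the gates

With its gates held fixed, a convnet is a product of matrices, and each player appears in one factor. Backpropagation therefore measures the effect of that player's deviation on the output *exactly*, however large the deviation. Convexity is needed once, at the output. Section 2 records the identity, Section 3 introduces gates, and Section 4 contains the results.

#### 1.2.2 Summary of contribution

**C1. A short proof.** Theorem 1 answers Q1 and Q2. It allows adversarial data, nondifferentiable losses, maxout, max-pooling, shared weights, dropout and dropconnect. Its proof invokes no outside result.

**C2. Counterexamples.** Proposition 2 refutes the critical-point claim with one training example. Proposition 3 refutes it for gradient descent when the data arrive in an unfavorable order.

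**C3. Corrected statements.** Corollary 2 and Theorem 2 give valid answers to Q3.

#### 1.2.3 Caveat

We do not prove the last sentence of [1, Theorem 1] as written, since it is false. Corollary 2 adds a hypothesis and Theorem 2 changes the protocol. The rest of the theorem is proved in full, and that proof is complete at the end of Section 4.1.

### 1.3 Related work

The proof in [1] develops a calculus of active path-sums, shows that path-sum games are gated games, and extends the construction to each kind of layer in turn (Propositions 3–6 there).

The simplest earlier argument we know is due to Balduzzi, McWilliams and Butler-Yeoman [2]. They form Jacobian tensors, expand the network to first order, and check that the resulting convex Taylor loss has the same value and gradient as the true loss. They assume a smooth loss and work with fully connected layers, noting that other architectures can be handled. Their benchmark is the Taylor optimum, which a separate observation relates to frozen gates.

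Our proof removes the auxiliary loss, the differentiation and that final identification. The saving over [2] is modest compared with the saving over [1]. Freezing the gates is the idea of [1], [2]. Bounding convex regret by linear regret [3] and reading regret as equilibrium error [4] are standard.

Schuurmans and Zinkevich [5] match critical points with the *Nash* equilibria of a related game. Coarse correlated equilibria are known to be much more permissive. Proposition 2 uses the familiar device of following a script until regret becomes large; see [6], [7] for constructions of no-regret play with prescribed limits. Nonconvergence of follow the regularized leader in constrained optimization is shown in [8]. Rates for the plain subgradient method, obtained from stratifications instead of regret, appear in [9].

Theorem 2 adapts the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [10], which uses the random interpolation of Zhang *et al.* [11]. Buzaglo and Kornowski [12] give a constrained conversion using anchors and Frank–Wolfe gaps. Lemma 1 is a version of Bolte and Pauwels' integration formula [13], reproved here. We claim no novelty for these techniques or for the resulting rate.

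## 2 Warmup: Products of Matrices

There are $N$ players. Player $j$ belongs to one layer and chooses a weight vector $w_j$ from a nonempty compact convex set $\mathcal H_j$. Put $\mathcal H=\prod_j\mathcal H_j$, and write $(u,w_{-j})$ for $w$ with $w_j$ replaced by $u$. The loss $\ell(f,y)$ is finite and convex in the output $f$. Norms are Euclidean.

**Definition 1** (linear network, backpropagation). A *linear network* computes $f(w)=h_L$ from the input $h_0=x$ by

$$h_l=M_lh_{l-1},\qquad M_l=C_l+\sum_{j\text{ in layer }l}B_j(w_j).$$

Here $C_l$ is a constant matrix and $B_j$ is a linear map from weight vectors to matrices.

*Backpropagation* picks a subgradient $\delta_L$ of $\ell(\cdot,y)$ at $h_L$ and sets $\delta_{l-1}=M_l^\top\delta_l$. Player $j$ in layer $l$ receives the vector $g_j$ defined by

$$\langle g_j,v\rangle=\langle\delta_l,B_j(v)h_{l-1}\rangle\quad\text{for all }v.$$

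For an ordinary unit, $B_j(v)$ writes $v$ into one row, and $g_j$ is the unit's error times its input. For a convolutional filter, $B_j(v)$ writes $v$ into several rows, and $g_j$ is the sum of those products.

**Proposition 1** (backpropagation is exact for one player). *For every $j$ and $u$,*

$$\langle\delta_L,\ f(u,w_{-j})-f(w)\rangle=\langle g_j,\ u-w_j\rangle.\tag{1}$$

*Proof.* Only the factor $M_l$ containing $w_j$ changes, so

$$f(u,w_{-j})-f(w)=M_L\cdots M_{l+1}\,B_j(u-w_j)\,h_{l-1}.$$

Multiply on the left by $\delta_L^\top$ and use $\delta_L^\top M_L\cdots M_{l+1}=\delta_l^\top$. ∎

## 3 Gates and Convolutional Networks

### 3.1 Rectifier convnets

As in [1], a *rectifier convnet* is an acyclic network of linear, rectifier, maxout and max-pooling units. Weights may be shared within a layer, and dropout or dropconnect may be applied. There is one player per weight vector.

Every nonlinearity in such a network is a maximum of finitely many numbers. A *gate setting* $\gamma$ lists a winner for every maximum, together with any dropout masks. Once $\gamma$ is fixed, each maximum copies a prescribed argument (possibly the constant $0$), and each mask multiplies by constants. What remains is a linear network $f^\gamma$.

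Edges that skip layers fit Definition 1 by copying coordinates forward. Biases use a constant input, and minibatches use parallel copies of the network with shared weights.

The forward sweep determines $\gamma$, with ties broken by a fixed rule. The convnet's output is $f^\gamma(w)$, and its backward sweep is backpropagation on $f^\gamma$.

A player is *inactive* if each unit using its weights is switched off, or feeds only maxout or pooling operations that do not select it. In that case $g_j=0$. All other players are *active*.

### 3.2 Gated regret

On round $t$ the players choose $w^t$ and the environment chooses $(x^t,y^t)$. The two sweeps produce gates $\gamma^t$ and gradients $g_j^t$. Active players pass their gradients to their update rules, and inactive players keep their weights. Let $A_j$ be the set of rounds $t\le T$ on which $j$ is active, and let $T_j=|A_j|$.

**Definition 2** (gated regret [1]). On an active round, the loss of player $j$ for action $u$ is

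$$\ell_j^t(u)=\ell\big(f^{\gamma^t}(u,w^t_{-j}),\,y^t\big),$$

computed on input $x^t$. On an inactive round its loss is zero for all $u$. For $T_j\ge1$, set

$$\mathtt{GRegret}_j(T)=\max_{u\in\mathcal H_j}\frac1{T_j}\sum_{t\in A_j}\big(\ell_j^t(w_j^t)-\ell_j^t(u)\big),$$

$$\mathtt{LRegret}_j(T)=\max_{u\in\mathcal H_j}\frac1{T_j}\sum_{t\in A_j}\langle g_j^t,\,w_j^t-u\rangle.$$

These are the gated regrets in the prediction game and the gradient game of [1], respectively. (The displayed definition there prints a supremum where the best action in hindsight requires an infimum.) On active rounds, $\ell^t_j(w^t_j)$ is the actual loss of the network.

**Remark 1** (deviations keep the gates fixed). This is the convention of [1], whose Proposition 5 treats active path-sums as constants. It cannot be dropped. Consider the network

$$f(w)=\max(0,w_2w_1x),\qquad x=y=1,\qquad \ell=\tfrac12(f-y)^2,\qquad \mathcal H=[-1,1]^2,\tag{2}$$

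a linear unit followed by a rectifier. Gradient descent started at $(-1,1)$ never moves. If gates were recomputed after a deviation, player 1 would forever have regret $\frac12$ against $u=1$.

An update rule that sees only gradients cannot distinguish a convex loss from its linearization. So the no-regret hypothesis takes the following form.

**Definition 3** (no-regret algorithm). An algorithm on $\mathcal H_j$ has *no regret* if there is a nonnegative, nondecreasing $R_j(n)=o(n)$ such that its plays $v^1,v^2,\dots$ satisfy

$$\sum_{k=1}^n\langle g^k,v^k-u\rangle\le R_j(n)$$

for all $n$, all $u\in\mathcal H_j$, and all sequences with $\|g^k\|\le G_j$. Here $G_j$ bounds the gradients that player $j$ receives. On a finite training set such a bound exists by compactness.

Finally, let $\hat{\mathbb P}^T$ be the empirical distribution of the records $(w^t,x^t,y^t,\gamma^t)$ for $t\le T$. Let $\hat{\mathbb P}_j^T$ be that distribution conditioned on $j$ being active. A record determines a loss function $\ell_j$ by Definition 2. A distribution on records is an *$\epsilon$-coarse correlated equilibrium* if

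$$\mathbb E[\ell_j(w_j)]\le\min_{u\in\mathcal H_j}\mathbb E[\ell_j(u)]+\epsilon\quad\text{for all }j.$$

## 4 From Regret to Convergence

### 4.1 The local-to-global guarantee

**Theorem 1** (local-to-global guarantee). *Train a rectifier convnet on any data sequence, using backpropagation and a no-regret algorithm for each player. Then, for every $j$ with $T_j\ge1$,*

$$\mathbb E_{\hat{\mathbb P}_j^T}[\ell_j(w_j)]=\min_{u\in\mathcal H_j}\mathbb E_{\hat{\mathbb P}_j^T}[\ell_j(u)]+\mathtt{GRegret}_j(T),\tag{3}$$

$$\mathtt{GRegret}_j(T)\le\mathtt{LRegret}_j(T)\le R_j(T_j)/T_j.\tag{4}$$

*In particular, $\hat{\mathbb P}^T$ is an $\epsilon_T$-coarse correlated equilibrium with $\epsilon_T=\max_jR_j(T)/T\to0$.*

*Proof.* Expectation under $\hat{\mathbb P}_j^T$ is the average over $A_j$, so (3) restates Definition 2.

For $t\in A_j$, the subgradient inequality for $\ell(\cdot,y^t)$ and identity (1) give

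$$\ell_j^t(w_j^t)-\ell_j^t(u)\ \le\ \big\langle\delta_L^t,\ f^{\gamma^t}(w^t)-f^{\gamma^t}(u,w_{-j}^t)\big\rangle\ =\ \langle g_j^t,\,w_j^t-u\rangle.$$

Average over $A_j$, maximize over $u$ and apply Definition 3 to obtain (4).

Inactive rounds cost nothing, so removing the conditioning multiplies (3) by $T_j/T$. The error is then at most $R_j(T_j)/T\le\epsilon_T$. A player who is never active has error zero. ∎

**Remark 2** (variants).

- Identity (3) holds in the gradient game too, with linear losses and $\mathtt{LRegret}$.
- The first inequality in (4) holds on every run, so guarantees for randomized algorithms carry over, in expectation or with high probability.
- The function $\ell_j^t$ is $\ell$ composed with an affine map, and the proof shows that $g_j^t$ is a subgradient of it at $w_j^t$. Guarantees for exp-concave losses, such as that of the Online Newton Step used in [1], therefore bound $\mathtt{GRegret}_j$ directly.

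### 4.2 Gradient descent

Let $D_j$ be the diameter of $\mathcal H_j$. Projected gradient descent with step size $D_j/(G_j\sqrt n)$ on its $n$th update satisfies Definition 3 with $R_j(n)=\frac32D_jG_j\sqrt n$; see [3] and [14, Theorem 3.1]. Substituting in (4) recovers Corollary 1 of [1].

**Corollary 1** (rate for gradient descent). *Under this rule, $\mathtt{GRegret}_j(T)\le\frac32D_jG_j/\sqrt{T_j}$.*

### 4.3 Equilibria need not be critical

The proof in [1] goes on to assert that no-regret algorithms converge to a point where the gradient vanishes or does not exist. This step fails. Both counterexamples below involve only interior points at which the loss is smooth with nonzero gradient, so they do not depend on how criticality is defined at kinks or boundaries.

**Proposition 2** (negative regret without criticality). *There is a no-regret algorithm such that, when both players of network (2) use it:*

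1. *both players are always active, and both kinds of gated regret are negative for all $T\ge3$;*
2. *the weights alternate forever between two noncritical points;*
3. *the average of the weights converges to a third noncritical point.*

*Proof.* The algorithm plays $\frac57$ on its odd rounds and $-\frac37$ on its even rounds, as long as its cumulative linear regret is at most $1$. If that regret ever exceeds $1$, it switches permanently to a fresh run of gradient descent. One round adds at most $2G_j$ to the regret. Hence Definition 3 holds with $R_j(n)=1+2G_j+3G_j\sqrt n$.

At $w=(s,s)$ with $s\ne0$, both players are active and each receives the gradient $(s^2-1)s$. Put $c=\frac{120}{343}$. The gradient equals $-c$ at $s=\frac57$ and $c$ at $s=-\frac37$. While both players follow the script,

$$\max_{|u|\le1}\sum_{t=1}^Tg_j^t(w_j^t-u)=\sum_{t=1}^Tg_j^tw_j^t+\Big|\sum_{t=1}^Tg_j^t\Big|\le-\tfrac37cT+c.$$

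This is always below $1$, so neither player switches. It is negative for $T\ge3$, and (4) gives the first claim.

The weights alternate between $(\frac57,\frac57)$ and $(-\frac37,-\frac37)$, and their average tends to $(\frac17,\frac17)$. Near each of these points the loss is $\frac12(w_1w_2-1)^2$, whose gradient there is nonzero. ∎

The setting of [1] allows the data to arrive in any order. In that setting, gradient descent itself is a counterexample.

**Proposition 3** (gradient descent need not concentrate). *There is a single rectifier, and a sequence of two training examples each of limiting frequency $\frac12$, for which the following holds. Under the rule of Section 4.2, the empirical distribution of the weight converges to an equal mixture of two points. Neither point is critical for the training loss.*

*Proof.* Take $f=\max(0,wx)$, $x=1$, $\ell=\frac12(f-y)^2$, $\mathcal H_1=[1,5]$ and $D_1=G_1=4$. Use the label $y^t=3+(-1)^k$ on the block of rounds $k^3\le t<(k+1)^3$. Block lengths are increasing and of order $k^2$, so the labels $2$ and $4$ each have limiting frequency $\frac12$. The training loss is $\frac12\big((w-3)^2+1\big)$, whose only critical point in $\mathcal H_1$ is $3$.

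The update is a convex combination of $w^t$ and $y^t$, so no projection occurs, and

$$w^{t+1}-y^t=(1-t^{-1/2})(w^t-y^t).$$

Within block $k$, the distance $|w^t-y^t|$ starts at no more than $3$ and is multiplied by at most $1-(k+1)^{-3/2}$ on each round. Its sum over the block is thus at most $3(k+1)^{3/2}$. Consequently

$$\frac1T\sum_{t\le T}|w^t-y^t|=O(T^{-1/6}),$$

and the weights have the same limiting distribution as the labels. ∎

### 4.4 Concentrated equilibria are critical

Fix a finite training set in which example $i$ has probability $p_i>0$, counting any dropout mask as part of the example. Let $F_i(w)$ be the network's loss on example $i$, and let $F=\sum_ip_iF_i$.

Let $g(w;i)$ be the backpropagated gradient for all players together, with subgradients chosen by a fixed measurable rule. Let $G$ bound its norm on $\mathcal H$, and let $D$ be the diameter of $\mathcal H$. To handle kinks we average nearby gradients, following Goldstein [15].

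**Definition 4** (critical point). For $a\in\mathcal H$ and $r>0$, set

$$\partial_rF(a)=\sum_ip_i\operatorname{conv}\{g(z;i):z\in\mathcal H,\ \|z-a\|\le r\},$$

$$\operatorname{gap}(g,a)=\max_{u\in\mathcal H}\langle g,a-u\rangle,\qquad \operatorname{crit}_r(a)=\inf_{g\in\partial_rF(a)}\operatorname{gap}(g,a).$$

The point $a$ is *critical* if $\operatorname{crit}_r(a)=0$ for all $r>0$.

The gap is nonnegative and $D$-Lipschitz in $g$. If $\ell$ is continuously differentiable and no maximum is tied at $a$, criticality is the usual condition that $\langle\nabla F(a),u-a\rangle\ge0$ for all $u\in\mathcal H$. At ties it refers to the gradients that backpropagation computes, and can be weaker than Clarke criticality [13].

Write

$$\bar g=\frac1T\sum_{t=1}^Tg^t,\qquad \mathtt{Reg}(T)=\sum_{j:\,T_j\ge1}\frac{T_j}{T}\,\mathtt{LRegret}_j(T)\ \le\ \sum_j\frac{R_j(T)}T.$$

Since $\mathcal H$ is a product and inactive players have zero gradient, $\mathtt{Reg}(T)=\max_{u\in\mathcal H}\frac1T\sum_t\langle g^t,w^t-u\rangle$. Splitting $w^t-u=(w^t-a)+(a-u)$ gives

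$$\operatorname{gap}(\bar g,a)=\mathtt{Reg}(T)-\frac1T\sum_{t=1}^T\langle g^t,w^t-a\rangle.\tag{5}$$

The last term is what separates small regret from criticality. It vanishes when the weights concentrate.

**Corollary 2** (point-mass limits are critical). *In the setting of Theorem 1, with data from the training set, every $a\in\mathcal H$ satisfies*

$$\operatorname{gap}(\bar g,a)\le\mathtt{Reg}(T)+G\,\mathbb E_{\hat{\mathbb P}^T}\|w-a\|.$$

*Suppose each example $i$ has limiting frequency $p_i$, and the empirical distribution of the weights converges to the point mass at $a$. Then $a$ is critical.*

*Proof.* The inequality follows from (5) and Cauchy–Schwarz. Under the stated hypotheses it gives $\operatorname{gap}(\bar g,a)\to0$.

Fix $r>0$. Let $\bar g^{(i)}$ be the average of $g^t$ over the rounds $t\le T$ that use example $i$ and have $\|w^t-a\|\le r$. These rounds have limiting frequency $p_i$, so $\bar g-\sum_ip_i\bar g^{(i)}\to0$. Since $\sum_ip_i\bar g^{(i)}\in\partial_rF(a)$, it follows that $\operatorname{crit}_r(a)=0$. ∎

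### 4.5 Convergence rates from gated regret

The last term in (5) can also be made to telescope. The players keep their algorithms and action sets, but the network is evaluated near a slowly moving anchor.

> **Algorithm 1: Anchored Backpropagation**
>
> **Input:** $a^1\in\mathcal H$, $\lambda\in(0,1]$, and positive integers $K,T$.
>
> **For** epochs $k=1,\dots,K$:
>
> 1. Restart every player's algorithm.
> 2. **For** rounds $t=1,\dots,T$:
>    - The players choose $w^t$.
>    - Independently draw $i^t\sim p$ and $s^t$ uniformly from $[0,\lambda]$.
>    - Run both sweeps at $z^t=a^k+s^t(w^t-a^k)$ to obtain $g^t=g(z^t;i^t)$.
>    - Each player active in that sweep updates using $g_j^t$.
> 3. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and set $a^{k+1}=a^k+\lambda(w^\tau-a^k)$.

**Theorem 2** (gated regret controls criticality). *Let $\mathtt{Reg}^k(T)$ be the value of $\mathtt{Reg}(T)$ in epoch $k$ of Algorithm 1. Then*

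$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{crit}_{\lambda D}(a^k)\ \le\ \frac1K\sum_{k=1}^K\mathbb E\,\mathtt{Reg}^k(T)+\frac{F(a^1)-\min_{\mathcal H}F}{\lambda K}+\frac{DG}{\sqrt T}.$$

The proof uses the fact that backpropagation integrates correctly across kinks.

**Lemma 1** (integration along segments, cf. [13]). *For $a,b\in\mathcal H$ and every example $i$,*

$$F_i(b)-F_i(a)=\int_0^1\big\langle g(a+s(b-a);i),\ b-a\big\rangle\,ds.$$

*Proof.* Let $\varphi(s)$ be the network's output on example $i$ at weights $a+s(b-a)$. It is built from sums, products and maxima, so it is Lipschitz on $[0,1]$. At each $s$ it equals $\varphi_{\gamma(s)}(s)$, where $\gamma(s)$ is the gate setting at $s$ and the maps $\varphi_\gamma(s)=f^\gamma(a+s(b-a))$ are finitely many polynomials.

Discard the finitely many $s$ at which two distinct polynomials of this family agree. Near any remaining $s$, continuity forces $\varphi$ to coincide with the single polynomial $\varphi_{\gamma(s)}$. Identity (1) gives the partial derivatives of $\langle\delta_L,f^{\gamma(s)}\rangle$, so

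$$\langle\delta_L,\varphi'(s)\rangle=\langle g,b-a\rangle,$$

where $\delta_L$ and $g$ are computed at $s$.

A finite convex function is locally Lipschitz. So $\psi=\ell(\varphi,y_i)$ is Lipschitz, and is the integral of its almost-everywhere derivative. By the subgradient inequality, $\sigma\mapsto\psi(\sigma)-\langle\delta_L,\varphi(\sigma)\rangle$ is minimized at $\sigma=s$. Hence $\psi'(s)=\langle\delta_L,\varphi'(s)\rangle$ for almost every $s$. Integrating completes the proof. ∎

*Proof of Theorem 2.* Fix an epoch $k$ and condition on everything up to the choice of $w^t$. By Lemma 1, the conditional expectation of $\langle g^t,w^t-a^k\rangle$ is

$$\frac{F\big(a^k+\lambda(w^t-a^k)\big)-F(a^k)}{\lambda}.$$

Identity (5) does not depend on where the gradients were computed. Averaging over $t$ and using the definition of $a^{k+1}$, we obtain

$$\mathbb E\operatorname{gap}(\bar g,a^k)=\mathbb E\,\mathtt{Reg}^k(T)+\frac{\mathbb E\big[F(a^k)-F(a^{k+1})\big]}{\lambda}.\tag{6}$$

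Every $z^t$ lies in $\mathcal H$ within distance $\lambda D$ of $a^k$. Therefore

$$\tilde g=\frac1T\sum_t\sum_ip_i\,g(z^t;i)\ \in\ \partial_{\lambda D}F(a^k).$$

The difference $\bar g-\tilde g$ is an average of $T$ martingale differences, each with second moment at most $G^2$. Thus $\mathbb E\|\bar g-\tilde g\|\le G/\sqrt T$, and

$$\mathbb E\operatorname{crit}_{\lambda D}(a^k)\le\mathbb E\operatorname{gap}(\bar g,a^k)+DG/\sqrt T.$$

Substitute (6) and average over $k$. The values of $F$ telescope. ∎

With gradient descent, $\mathtt{Reg}^k(T)\le\frac32\sum_jD_jG_j/\sqrt T$. Given $0<r\le D$, take $\lambda=r/D$, $K$ of order $1/(r\epsilon)$ and $T$ of order $\epsilon^{-2}$. A uniformly chosen anchor then has expected $\operatorname{crit}_r$ at most $\epsilon$ after $O(r^{-1}\epsilon^{-3})$ rounds, the same dependence on $r$ and $\epsilon$ as in [10].

## 5 Conclusion

The equilibrium guarantee for rectifier convnets needs two facts. With the gates fixed, a player's deviation changes one factor of a matrix product, and the loss is convex in the output. Convergence to critical points needs more, because regret and criticality differ by the last term of (5). That term can persist under no-regret play. It vanishes when the weights concentrate, and it telescopes under anchoring.
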